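\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\Large On the Exact Large Sample Coverage Bound of Blockwise Empirical Likelihood in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
The coverage of a blockwise empirical likelihood confidence region is at most the probability that the convex hull constraint is met. For fully overlapping blocks whose length is a fixed fraction $b$ of the sample size, Zhang and Shao (2016) computed the large sample value of this probability for one moment condition and gave an inequality for $k>1$ conditions. We compute it for every $k\geq1$ and every $b\in(0,1)$, as a finite sum of finite dimensional integrals of products of explicit determinants. For $k=2$, the answer is the integral for $k=1$ with an extra linear factor. For $b\geq1/2$, it is a single integral of an elementary function in every dimension. We also show that the earlier inequality has the wrong order in two regimes. For fixed $b$, the coverage bound is $\exp\{-k\log k+O(k)\}$ as $k\to\infty$. For fixed $k$ and $b\to0$, the probability of violating the constraint is asymptotic to $(\gamma/b)^{k-1}/(k-1)!$ times its value for $k=1$, with an absolute constant $\gamma>0$.

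\section{Introduction}
Empirical likelihood [EL, Owen (2001)] builds confidence regions by reweighting the observed values of a moment function. Because the weights are nonnegative, a region with a finite critical value can cover the true parameter only if these values surround the origin. The probability of this event caps the coverage at every nominal level. Tsao (2004) studied the cap for independent data, where it is tied to the formula of Wendel (1962).

For time series, the blockwise EL (BEL) of Kitamura (1997) reweights block averages instead. Zhang and Shao (2016) studied its coverage bound under the fixed-$b$ asymptotics [Kiefer and Vogelsang (2005)], in which the block length is a fixed fraction $b$ of the sample size. Write $1-\beta_k(b)$ for the large sample bound with $k$ moment conditions. Their Theorem 3.1, which builds on Karlin and McGregor (1959) and Shepp (1971), expresses $\beta_1(b)$ as an integral of determinants. For $k>1$, their Proposition 3.1 examines one coordinate at a time and gives
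\begin{equation}\label{ZS}
1-\beta_k(b)\leq\{1-\beta_1(b)\}^k .
\end{equation}
Their simulations show that (\ref{ZS}) is conservative. We know of no earlier exact evaluation of $\beta_k(b)$ with $k\geq2$.

In probabilistic terms, $1-\beta_k(b)$ is the probability that the convex hull of a $k$-dimensional Slepian process absorbs the origin. Absorption probabilities are known for symmetric random walks [Kabluchko et al.\ (2017)], and for Gaussian hulls they are Grassmann angles of convex cones [G\"otze et al.\ (2019)]. The work closest to ours is Kabluchko (2026). He obtained exact formulas in every dimension, with their asymptotics, for the Ornstein--Uhlenbeck process and its circular version. His proof changes time to reach a Brownian motion or bridge, and then takes limits in explicit formulas for random walks. The Slepian process is not Markov and is not covered by his results. When $b<1/2$, the same Brownian increment enters it at two different times with opposite signs, so several paths have to be kept in order simultaneously.

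This paper makes three contributions. (i) We give an exact formula for $\beta_k(b)$ for all $k\geq1$ and $b\in(0,1)$ (Theorem \ref{main}). Its case $k=1$ is the theorem of Zhang and Shao (2016). (ii) We simplify the formula when $k=2$ (Proposition \ref{two}) and when $b\geq1/2$ (Theorem \ref{closed}). (iii) We find the order of $1-\beta_k(b)$ for large $k$ up to a factor $e^{O(k)}$ (Theorems \ref{closed} and \ref{largek}), and the asymptotic form of $\beta_k(b)/\beta_1(b)$ for fixed $k$ and small $b$ (Theorem \ref{smallb}).

Like the works just cited, we start from the conic Crofton formula. The new step is to find the law of the nonnegative least squares fit of white noise by blocks, directly in continuous time (Proposition \ref{law}). The fit uses finitely many blocks. Each of them marks a time at which two paths of an ordered Brownian system touch, and each touching replaces one row and one column of the adjacent Karlin--McGregor determinants by their derivatives.

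We use the following notation. The $N(0,\delta)$ density is $\phi_\delta$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. The integer part, fractional part and positive part of $x$ are $\lfloor x\rfloor$, $\{x\}$ and $x_+$. A prime denotes transposition and $\I\{\cdot\}$ an indicator. Statements of Zhang and Shao (2016) are numbered as in the arXiv version. The proofs are in Section \ref{app}.

\section{BEL and its coverage bound}
Let $z_1,\dots,z_n$ be a stationary series with $\E f(z_t,\theta_0)=0$, where $f$ takes values in $\R^k$. For $b\in(0,1)$ and $m=\lfloor nb\rfloor$, BEL applies EL to the averages $f_{tn}(\theta)=m^{-1}\sum_{j=t}^{t+m-1}f(z_j,\theta)$, $1\leq t\leq n-m+1$. Suppose that
\begin{equation}\label{fclt}
n^{-1/2}\sum_{j=1}^{\lfloor nr\rfloor}f(z_j,\theta_0)\Rightarrow\Lambda W_k(r),\qquad r\in[0,1],
\end{equation}
where $W_k$ is a standard Brownian motion in $\R^k$ and $\Lambda$ is nonsingular. Put $D_k(r)=W_k(r+b)-W_k(r)$. The fixed-$b$ limit of the BEL ratio statistic [Zhang and Shao (2014)] is
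\[
U_{el,k}(b)=\frac2b\sup_{\lambda\in\R^k}\int_0^{1-b}\log\{1+\lambda'D_k(r)\}\,dr .
\]
By Lemma 3.1 of Zhang and Shao (2016) and the discussion after it, the large sample coverage bound $P(U_{el,k}(b)<\infty)$ equals
\begin{equation}\label{def}
1-\beta_k(b):=P\big(0\in\intr\conv\{D_k(r):0\leq r\leq1-b\}\big).
\end{equation}
All our results concern the quantity (\ref{def}).

\begin{remark}
Under (\ref{fclt}), the finite sample bound $P(0\in\intr\conv\{f_{tn}(\theta_0)\}_t)$ converges to (\ref{def}). Indeed, after multiplication by $mn^{-1/2}\Lambda^{-1}$, the sample hull converges in law, in the Hausdorff metric, to the hull in (\ref{def}). The latter is the translate by $bW_k(1)$ of a convex set independent of $W_k(1)$. Hence its boundary misses the origin almost surely.
\end{remark}

It is convenient to measure time in block lengths. Let $W$ be a real standard Brownian motion, and put
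\[
L=1/b,\qquad T=L-1,\qquad S(t)=W(t+1)-W(t),\qquad K(t)=(1-|t|)_+ .
\]
Then $S$ is the Slepian process, with $\E S(s)S(t)=K(s-t)$. If $S_k$ consists of $k$ independent copies of $S$, Brownian scaling gives $1-\beta_k(b)=P(0\in\intr\conv S_k([0,T]))$.

\section{Exact bounds on the coverage probabilities}
\subsection{Arbitrary dimension and block size}\label{sec:formula}
For $j\geq0$, let $\Delta_j$ be the set of $\bt=(t_1,\dots,t_j)$ with $0<t_1<\dots<t_j<T$ whose fractional parts are distinct and differ from $0$ and $\{L\}$. The set $\Delta_0$ consists of the empty vector $\emptyset$. Given $\bt\in\Delta_j$, list the distinct numbers among $0,1,\{L\},\{t_1\},\dots,\{t_j\}$ as $0=r_0<\dots<r_M=1$, and form the grid
\[
\mathcal G=\{r_m+i:0\leq m\leq M,\ i=0,1,\dots\}\cap[0,L].
\]
Let $\mathcal P(\bt)$ be the set of vectors $w=(w(u))_{u\in\mathcal G}$ such that $w(0)=0$ and, for $u\in\mathcal G\cap[0,T]$,
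\[
w(u+1)=w(u)\ \text{ if }u\in\{t_1,\dots,t_j\},\qquad w(u+1)>w(u)\ \text{ otherwise}.
\]
Put $\epsilon(u)=1$ if $u\in\{t_1+1,\dots,t_j+1\}$, and $\epsilon(u)=0$ otherwise. The free coordinates on $\mathcal P(\bt)$ are the $w(u)$ with $u\neq0$ and $\epsilon(u)=0$, and $dw$ is Lebesgue measure in these coordinates. For $1\leq m\leq M$, define
\begin{equation}\label{Q}
Q_m(w)=\det\Big(\partial_x^{\epsilon(r_{m-1}+i)}\partial_y^{\epsilon(r_m+l)}\phi_{r_m-r_{m-1}}(x-y)\Big|_{x=w(r_{m-1}+i),\ y=w(r_m+l)}\Big)_{i,l=0}^{\lfloor L-r_m\rfloor}.
\end{equation}
Thus $Q_m$ is a Karlin--McGregor determinant in which the second of two coinciding rows or columns has been differentiated. Finally, let $K_\bt=(K(t_i-t_l))_{i,l=1}^j$ and
\[
\rho(\bt)=\int_{\mathcal P(\bt)}\prod_{m=1}^MQ_m(w)\,dw .
\]

\begin{theorem}\label{main}
Let $b\in(0,1)$. Define $v_j=v_j(b)$ by $v_0=\rho(\emptyset)$ and
\begin{equation}\label{vj}
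v_j=\int_{\Delta_j}\rho(\bt)\det K_\bt\int_{(0,\infty)^j}e^{-a'K_\bt a/2}\,da\,d\bt,\qquad j\geq1 .
\end{equation}
Then $(v_j)_{j\geq0}$ is a probability distribution, and for every $k\geq1$,
\begin{equation}\label{wendel}
\beta_k(b)=2\sum_{i=0}^{\lfloor(k-1)/2\rfloor}v_{k-1-2i},\qquad 1-\beta_k(b)=2\sum_{i=0}^\infty v_{k+1+2i}.
\end{equation}
\end{theorem}

For $k=1$, no derivative occurs in (\ref{Q}). There is one determinant if $L$ is an integer and there are two otherwise. These are the two cases of Theorem 3.1 in Zhang and Shao (2016).

The numbers $v_j$ have a statistical meaning. For a nonempty compact set $J\subset[0,T]$, let $\mu_J$ minimize
\begin{equation}\label{energy}
\frac12\|\mu\|^2+\int S\,d\mu,\qquad\text{where }\|\mu\|^2=\iint K(s-t)\,\mu(ds)\mu(dt),
\end{equation}
over finite nonnegative measures on $J$. This is the least squares fit of the white noise $-dW$ by a nonnegative mixture of the indicators of $[t,t+1]$, $t\in J$. Let $N_J$ be the number of points in the support of $\mu_J$. We drop the subscript when $J=[0,T]$.

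\begin{proposition}\label{law}
Let $b\in(0,1)$. Almost surely, $N<\infty$ and $\mu$ has masses $a=(a_1,\dots,a_N)'$ at the coordinates of some $\bt\in\Delta_N$. We have $P(N=0)=v_0$, and for $j\geq1$ and measurable $g\geq0$,
\begin{equation}\label{density}
\E[g(\bt,a);N=j]=\int_{\Delta_j}\int_{(0,\infty)^j}g(\bt,a)\,\rho(\bt)\det K_\bt\,e^{-a'K_\bt a/2}\,da\,d\bt .
\end{equation}
In particular, $P(N=j)=v_j$.
\end{proposition}

\subsection{Explicit evaluations}
With two moment conditions, the derivatives and the integral over $\bt$ can be eliminated.

\begin{proposition}\label{two}
For every $b\in(0,1)$, with $Q_m$ formed for $\bt=\emptyset$,
\begin{equation}\label{k2}
\beta_2(b)=\sqrt{2\pi}\,\E\big[W(L);\ S\geq0\text{ on }[0,T]\big]=\sqrt{2\pi}\int_{\mathcal P(\emptyset)}w(L)\prod_{m=1}^MQ_m(w)\,dw .
\end{equation}
In particular, $\beta_2(1/3)=(3\sqrt2\arctan\sqrt2-2)/(4\pi)$.
\end{proposition}

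When $b\geq1/2$, the determinants have order at most two, and all but one of the integrations can be carried out. Let
\[
y_b(\varphi)=2\arsinh\Big(\sqrt{\frac{1-b}{3b-1}}\,\sin\varphi\Big),\qquad\Psi_k(y)=\sum_{i=0}^\infty\frac{y^{k+2i}}{(k+2i)!}.
\]
The function $\Psi_k$ is $\cosh$ or $\sinh$ minus a polynomial.

\begin{theorem}\label{closed}
Let $1/2\leq b<1$. For $j,k\geq1$,
\begin{equation}\label{closedform}
v_j=\frac{3b-1}{2\pi b}\int_0^{\pi/2}\frac{y_b(\varphi)^{j-1}}{(j-1)!}\,d\varphi,\qquad
1-\beta_k(b)=\frac{3b-1}{\pi b}\int_0^{\pi/2}\Psi_k(y_b(\varphi))\,d\varphi .
\end{equation}
In particular, $1-\beta_2(b)=(1-b)/(2b)$. With $\vartheta=y_b(\pi/2)$ and $b$ fixed,
\begin{equation}\label{laplace}
1-\beta_k(b)\sim\frac{3b-1}{b}\Big(\frac{\vartheta}{2\pi k\sqrt{2T}}\Big)^{1/2}\frac{\vartheta^k}{k!},\qquad k\to\infty .
\end{equation}
\end{theorem}

\begin{remark}
Formula (\ref{closedform}) resembles Theorem 1.1 of Kabluchko (2026), from which we take the notation $\Psi_k$. It also provides a check on the constants in (\ref{vj}). Summing its first expression over odd $j$ gives $(3b-1)(2\pi b)^{-1}\int_0^{\pi/2}\cosh y_b=1/2$, as (\ref{wendel}) requires. This identity is not used in computing the $v_j$.
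\end{remark}

\subsection{High dimensions and small blocks}
Inequality (\ref{ZS}) gives geometric decay in $k$. The true decay is factorial.

\begin{theorem}\label{largek}
For all $b\in(0,1)$ and $k\geq1$,
\[
1-\beta_k(b)\leq\binom{2k}{k}\frac{b^{-k}}{(k+1)!}\leq\frac{(4/b)^k}{(k+1)!}.
\]
If $b\leq1/2$ and $k\geq1/b$, then also $1-\beta_k(b)\geq(14b)^{-k}/(k+1)!$.
\end{theorem}

Together with (\ref{laplace}), this shows that $\log\{1-\beta_k(b)\}=-k\log k+O(k)$ for every fixed $b\in(0,1)$.

In applications $b$ is usually small. The lower bound for $\beta_k(b)$ given by (\ref{ZS}) is then about $k\beta_1(b)$. The next result shows that it misses a factor of order $b^{-(k-1)}$.

\begin{theorem}\label{smallb}
The limit $\gamma=\sqrt{\pi/2}\,\lim_{L\to\infty}L^{-1}\E[W(L)\mid S\geq0\text{ on }[0,L-1]]$ exists in $(0,\infty)$. For every fixed $k\geq1$, as $b\to0$,
\[
\beta_k(b)=\beta_1(b)\,\frac{(\gamma/b)^{k-1}}{(k-1)!}\,\{1+O(b)\}.
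\]
\end{theorem}

A polynomial factor of the same degree occurs for the Ornstein--Uhlenbeck process [Kabluchko (2026), Theorem 1.3].

\section{Numerical values}\label{sec:num}
Let $\mathsf G=0.91596\ldots$ be Catalan's constant. Termwise integration of the Maclaurin series of $\arsinh$ and $\arsinh^2$ gives
\[
\int_0^{\pi/2}\arsinh(\sin\varphi)\,d\varphi=\mathsf G,\qquad\int_0^{\pi/2}\arsinh^2(\sin\varphi)\,d\varphi=\frac{\pi^3}{48}.
\]
So at $b=1/2$, Theorem \ref{closed} yields $v_0=1/4-1/(2\pi)$, $v_1=1/4$, $v_2=\mathsf G/\pi$ and $v_3=\pi^2/48$. Table \ref{tab} compares the exact bounds with (\ref{ZS}) and with the simulations in Table 1 of Zhang and Shao (2016). The simulated values are slightly too low. This is the expected direction, since discretizing a path shrinks its convex hull.

\begin{table}[ht]
\centering
\caption{The large sample coverage bound $1-\beta_k(b)$}\label{tab}
\medskip
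\begin{tabular}{cclccc}\toprule
$b$&$k$&exact value&exact (\%)&bound (\ref{ZS}) (\%)&simulated (\%)\\\midrule
$1/2$&1&$1/2+1/\pi$&81.83&81.83&81.70\\
$1/2$&2&$1/2$&50.00&66.96&48.58\\
$1/2$&3&$1/2+(1-2\mathsf G)/\pi$&23.52&54.80&--\\
$1/2$&4&$1/2-\pi^2/24$&\phantom{0}8.88&44.84&--\\
$1/3$&2&see Proposition \ref{two}&83.66&92.86&82.93\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The fixed-$b$ coverage bound of BEL is governed, in all dimensions at once, by the distribution $(v_j)$ in (\ref{vj}). Adding moment conditions lowers the bound much faster than a coordinatewise analysis suggests, both for large $k$ and for small $b$. For $b<1/2$ our formula remains a multiple integral, as it does for $k=1$, and the number of integrations grows with $k$ and $1/b$. We have not evaluated $\gamma$ in closed form or found the analogue of (\ref{laplace}) for $b<1/2$.

\section{Technical appendix}\label{app}
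The sample size and the block length do not appear below, so $n$ and $m$ are free indices.

\subsection{The least squares problem}\label{sec:ls}
For a finite signed measure $\mu$ on $[0,T]$, we have $\|\mu\|^2=\int_0^L\mu([u-1,u])^2du\geq\mu([0,T])^2/L$. Also $\|\mu\|>0$ unless $\mu=0$, because the Fourier transform of $K$ is positive almost everywhere. On nonnegative measures, (\ref{energy}) is therefore strictly convex and weakly continuous, and it has weakly compact sublevel sets. So $\mu_J$ exists and is unique. It is characterized by the first order conditions
\begin{equation}\label{kkt}
S+K*\mu_J\geq0\ \text{ on }J,\qquad S+K*\mu_J=0\ \text{ on the support of }\mu_J .
\end{equation}
These give $\|\mu_J\|^2=-\int S\,d\mu_J$, and hence $\|\mu_J\|^2\leq L\max_{[0,T]}S^2$.

We use three facts of conic integral geometry [Schneider and Weil (2008), Section 6.5; Amelunxen et al.\ (2014), Section 5]. Let $C\subset\R^d$ be a polyhedral cone which is not a subspace, and let $\zeta$ be standard normal in $\R^d$. Let $F$ be the dimension of the face whose relative interior contains the projection $\Pi_C\zeta$. If $A$ is a $k\times d$ matrix of independent standard normal entries, then
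\[
\E F=\E|\Pi_C\zeta|^2,\qquad P(F\text{ is even})=\tfrac12,\qquad P(C\cap\ker A\neq\{0\})=2\sum_{i\geq0}P(F=k+1+2i).
\]
Suppose that $J$ has $d$ points. Take for $C$ the cone generated by a basis $(u_t)_{t\in J}$ of $\R^d$ with $u_s'u_t=K(s-t)$, and realize $S(t)$ as $-\zeta'u_t$. Then $\Pi_C\zeta=\sum_t\mu_J(\{t\})u_t$, so $F=N_J$. The family $(Au_t)$ has the law of $S_k$ on $J$, and $C\cap\ker A\neq\{0\}$ exactly when $0\in\conv\{Au_t\}$. Almost surely any $k$ or fewer of the $Au_t$ are linearly independent, so the origin is not a boundary point of this hull. Thus, for finite $J$,
\begin{equation}\label{finite}
\begin{gathered}
\E N_J=\E\|\mu_J\|^2,\qquad P(N_J\text{ is even})=\tfrac12,\\
P(0\in\intr\conv S_k(J))=2\sum_{i\geq0}P(N_J=k+1+2i).
\end{gathered}
\end{equation}

Fix increasing finite sets $J_n$ whose union is dense in $[0,T]$. The masses of the $\mu_{J_n}$ are bounded, and every finite nonnegative measure on $[0,T]$ is a weak limit of such measures on $J_n$. So every limit point of $\mu_{J_n}$ minimizes (\ref{energy}), and $\mu_{J_n}\to\mu$ weakly. Fatou's lemma and dominated convergence now give
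\begin{equation}\label{fatou}
N\leq\liminf_nN_{J_n},\qquad\E N\leq\lim_n\E N_{J_n}=\E\|\mu\|^2<\infty .
\end{equation}

\subsection{Ordered Brownian bridges with one contact}
Let $\W=\{x\in\R^d:x_1<\dots<x_d\}$, and put
\[
q_\delta(x,y)=\det(\phi_\delta(x_i-y_l))_{i,l=1}^d,\qquad p_\delta(x,y)=\prod_{i=1}^d\phi_\delta(x_i-y_i).
\]
By Karlin and McGregor (1959), a Brownian bridge of duration $\delta$ from $x\in\W$ to $y\in\W$ stays in $\W$ with probability $q_\delta(x,y)/p_\delta(x,y)$. It stays in $\overline\W$ with the same probability. To see this, widen all the gaps between consecutive coordinates of $x$ and $y$ by $\eta$, and let $\eta\downarrow0$.

Fix $i<d$ and let $\nu=(e_{i+1}-e_i)/\sqrt2$, where $(e_l)$ is the standard basis. All Bessel processes below have dimension three. For $\nu'z=0<\nu'y$, let $Z$ be the following path of duration $\delta$ from $z$ to $y$. The component $\nu'Z$ is a Bessel bridge, and the component orthogonal to $\nu$ is an independent Brownian bridge. Define
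\[
\chi_\delta(z,y)=\frac{\sqrt2\,\nu'y}{\delta}\,P(Z\text{ stays in }\overline\W),
\]
and put $\chi_\delta(z,y)=0$ if $\nu'y\leq0$. Clearly $\chi_\delta(z,y)=0$ unless $z,y\in\overline\W$.

\begin{lemma}\label{wall}
If $y\in\W$ and $z_1<\dots<z_i=z_{i+1}<\dots<z_d$, then $\chi_\delta(z,y)=\partial_{z_{i+1}}q_\delta(z,y)/p_\delta(z,y)$.
\end{lemma}

\begin{proof}
Let $Z_\varepsilon$ be the Brownian bridge from $z+\varepsilon\nu$ to $y$, conditioned on its $\nu$-component being positive. This event has probability $1-e^{-2\varepsilon\nu'y/\delta}$, and the conditioned component is a Bessel bridge. Bessel bridges are weakly continuous in their endpoints [Revuz and Yor (1999), Section XI.3], so $Z_\varepsilon\to Z$ in law as $\varepsilon\downarrow0$.

Let $H$ be the minimum over time of the gaps of a path other than the $i$th gap, with $H=\infty$ if $d=2$. Let $e\in\R^d$ have $i$th gap $0$ and all other gaps $1$. For small $|\eta|$,
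\[
P(H(Z_\varepsilon)>-\eta)=\frac{(q_\delta/p_\delta)(z+\varepsilon\nu+\eta e,\,y+\eta e)}{1-e^{-2\varepsilon\nu'y/\delta}}
\longrightarrow\frac{\delta}{\sqrt2\,\nu'y}\,\frac{\partial_{z_{i+1}}q_\delta}{p_\delta}(z+\eta e,\,y+\eta e).
\]
Here we used that $q_\delta=0$ and $\partial_{z_i}q_\delta=-\partial_{z_{i+1}}q_\delta$ when $z_i=z_{i+1}$. The limit is continuous in $\eta$. By the portmanteau theorem, its value at $\eta=0$ is $P(H(Z)\geq0)$.
\end{proof}

The next lemma converts a sum over random contact times into an integral over deterministic times. Its proof indexes the contact times by supporting slopes, as is done for the concave majorant of Brownian motion [Groeneboom (1983)].

\begin{lemma}\label{contact}
Let $X$ be a Brownian bridge in $\R^d$ on $[0,\delta]$ with fixed endpoints. Let a number $F(r,z)\geq0$ and a continuous path $h_{r,z}:[0,\delta]\to\R^d$ depend measurably on $(r,z)\in(0,\delta)\times\R^d$. Assume the following whenever $F(r,z)>0$:
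\begin{itemize}
\item[(a)] $h_{r,z}$ is affine on $[0,r]$ and on $[r,\delta]$, and $\nu'(z+h_{r,z}(r))=0$;
\item[(b)] the slopes $\lambda_-$ and $\lambda_+$ of $-\nu'h_{r,z}$ on these two intervals satisfy $\lambda_-<\lambda_+$.
\end{itemize}
Then, with $Z^r=X+h_{r,X(r)}$,
\begin{multline*}
\E\sum_{0<r<\delta}F(r,X(r))\,\I\{Z^r\text{ stays in }\overline\W\}\\
=\int_0^\delta\E\big[F(r,X(r))\,\chi_r(Z^r(r),Z^r(0))\,\chi_{\delta-r}(Z^r(r),Z^r(\delta))\big]\,dr .
\end{multline*}
The nonzero terms of the sum occur among a countable family of random times which depend only on $X$.
\end{lemma}

\begin{proof}
We need two facts. The first is the decomposition of a real Brownian bridge $B$ on $[0,\delta]$ at its minimizer $\tau$ [Denisov (1984); Imhof (1984); see also Asmussen et al.\ (1995)]. It states that
\begin{equation}\label{min}
P(\tau\in dr,\ B(\tau)\in dx)=\frac{2(B(0)-x)_+(B(\delta)-x)_+}{r(\delta-r)}\,P(B(r)\in dx)\,dr,
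\end{equation}
and that, given $(\tau,B(\tau))=(r,x)$, the paths $B(r-\cdot)-x$ and $B(r+\cdot)-x$ are independent Bessel bridges started at $0$.

The second concerns a Bessel bridge $R$ of duration $r$ from $0$ to $u>0$. For $c>0$, the path $R(s)-cs$ is nonnegative with probability $(u-cr)_+/u$, and given this event it is a Bessel bridge from $0$ to $u-cr$. Indeed, $R(s)=s\tilde R(1/s-1/r)$ for a Bessel process $\tilde R$ started at $u/r$. A Bessel process started at $x>c$ stays above $c$ with probability $1-c/x$. Given this event, it is the transform by $x\mapsto x-c$ of Brownian motion killed at $c$, that is, $c$ plus a Bessel process.

Let $\tau_\lambda$ be the first minimizer of $\nu'X(s)-\lambda s$ on $[0,\delta]$. If the term at $r$ is nonzero, then $\nu'Z^r\geq0$ with equality at $r$. Hence $r=\tau_\lambda$ for every $\lambda\in(\lambda_-,\lambda_+)$. Taking $\lambda$ rational proves the last assertion. It also follows that the sum equals
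\begin{equation}\label{slopes}
\int_\R\Big[F(r,X(r))\,\frac{\I\{\lambda_-<\lambda<\lambda_+\}}{\lambda_+-\lambda_-}\,\I\{Z^r\text{ stays in }\overline\W\}\Big]_{r=\tau_\lambda}d\lambda,
\end{equation}
where $\lambda_\pm$ are evaluated at $(r,X(r))$, and the integrand is zero if $F=0$ or $r\in\{0,\delta\}$.

Fix $\lambda$. The component of $X$ orthogonal to $\nu$ is independent of $\nu'X$. So by (\ref{min}), the law of $(\tau_\lambda,X(\tau_\lambda))$ is
\begin{equation}\label{argmin}
\frac{2(u_1)_+(u_2)_+}{r(\delta-r)}\,P(X(r)\in dz)\,dr,
\end{equation}
where $u_1=\nu'(X(0)-z)+\lambda r$ and $u_2=\nu'(X(\delta)-z)-\lambda(\delta-r)$. Condition on a value $(r,z)$ with $F>0$ and $\lambda_-<\lambda<\lambda_+$. Then
\[
\nu'Z^r(r-s)=R_1(s)-(\lambda-\lambda_-)s,\qquad\nu'Z^r(r+s)=R_2(s)-(\lambda_+-\lambda)s,
\]
where $R_1,R_2$ are Bessel bridges from $0$ to $u_1,u_2$. By (a), the orthogonal components of $Z^r$ on the two sides of $r$ are Brownian bridges. These four paths are independent. By the second fact, the conditional probability that $Z^r$ stays in $\overline\W$ is
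\[
\frac{r\,\chi_r(Z^r(r),Z^r(0))}{\sqrt2\,u_1}\cdot\frac{(\delta-r)\,\chi_{\delta-r}(Z^r(r),Z^r(\delta))}{\sqrt2\,u_2}.
\]
Multiplication by (\ref{argmin}) leaves $\chi_r\chi_{\delta-r}P(X(r)\in dz)\,dr$. The restriction $u_1,u_2>0$ can be dropped, because $u_1>\nu'Z^r(0)$ and $u_2>\nu'Z^r(\delta)$, so that $\chi_r\chi_{\delta-r}=0$ when it fails. In the expectation of (\ref{slopes}), $\lambda$ now appears only in the factor $\I\{\lambda_-<\lambda<\lambda_+\}/(\lambda_+-\lambda_-)$, which integrates to one.
\end{proof}

\subsection{Proofs of the exact formulas}
\begin{proof}[Proof of Proposition \ref{law}]
By (\ref{fatou}), $N<\infty$ almost surely.

\emph{Step 1: the atoms are in general position.} The function $K*\mu$ is Lipschitz. So by (\ref{kkt}), there is a random $C<\infty$ such that every atom $t$ satisfies
\begin{equation}\label{cone}
S(s)-S(t)\geq-C|s-t|,\qquad s\in[0,T].
\end{equation}
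On an interval of length at most one, $S/\sqrt2$ has Brownian increments. By the law of the iterated logarithm, (\ref{cone}) almost surely fails at any fixed $t$. Hence no atom is rational or congruent to $L$ modulo $1$. In particular, $0$ and $T$ are not atoms.

Suppose that a residue class modulo $1$ contains two or more atoms. Among its atoms of largest mass, let $t$ be the leftmost, and let $t+l$ be another atom of the class. The slope of $K*\mu$ drops at $t$ by $2\mu(\{t\})-\mu(\{t-1\})-\mu(\{t+1\})>0$, where the braces denote singletons. By (\ref{kkt}), $t$ is then the unique minimizer of $S(s)-\lambda s$ on $I$, for some rational $\lambda$ and some interval $I$ with rational endpoints. We may take $I$ of length less than one, with $t$ in its interior and with $I$ and $I+l$ inside $[0,T]$.

Fix one of the countably many triples $(\lambda,I,l)$, and put $A(s)=S(s+l)+\frac12\I\{|l|=1\}S(s)$. On $I$, the increments of $A$ are those of a nondegenerate Brownian motion. They are uncorrelated with the increments of $S$ on $I$, and hence independent of the minimizer $t$. But (\ref{cone}) at $t$ and $t+l$ gives $A(s)-A(t)\geq-2C|s-t|$ on $I$, which has probability zero. Therefore $\bt\in\Delta_N$ almost surely.

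\emph{Step 2: localization.} Take a partition $0=s_0<\dots<s_n=1$ made of $\{L\}$ and rational points. Call the intervals $(s_{p-1}+i,s_p+i)\subset(0,L)$, $i=0,1,\dots$, the cells of layer $p$, and put
\[
X^p(r)=(W(r+i))_{0\leq i\leq\lfloor L-s_p\rfloor},\qquad s_{p-1}\leq r\leq s_p .
\]
Given the values of $W$ at the endpoints of all cells, the $X^p$ are independent Brownian bridges. Let $\mathcal B=I_1\times\dots\times I_j$, where the $I_i\subset(0,T)$ are cells, in increasing order, from distinct layers $p_1,\dots,p_j$. Countably many such boxes cover the points of $\Delta_j$ with irrational coordinates. Both sides of (\ref{density}) define measures carried by these points. So we may assume that $g(\bt,a)=0$ for $\bt\notin\mathcal B$.

For an arbitrary $\bt\in\mathcal B$, define
\[
a=-K_\bt^{-1}(S(t_1),\dots,S(t_j))',\qquad V(u)=W(u)+\sum_{i=1}^ja_i\min((u-t_i)_+,1).
\]
Then $V(s+1)-V(s)=S(s)+\sum_ia_iK(s-t_i)$, which vanishes at every $t_i$. Form $V^p$ from $V$ as $X^p$ is formed from $W$. By (\ref{kkt}), $\mu$ has support $t_1,\dots,t_j$ exactly when all $a_i>0$ and every $V^p$ stays in the closed chamber $\overline\W$ of its dimension. Its masses are then the $a_i$. So the left side of (\ref{density}) equals
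\begin{equation}\label{sum}
\E\sum_{\bt\in\mathcal B}g(\bt,a)\,\I\{a>0\}\prod_p\I\{V^p\text{ stays in }\overline\W\}.
\end{equation}

\emph{Step 3: integrating out the bridges.} Condition on $W$ at the endpoints of the cells. For given $\bt$, the vector $a$ and the shift $V-W$ depend on the bridges only through the values $X^{p_i}(\{t_i\})$, $1\leq i\leq j$. In layer $p_i$, the shift is affine on each side of $\{t_i\}$. On $I_i$, the slope of $-\sum_la_lK(\cdot-t_l)$ increases by $2a_i$ at $t_i$. Thus conditions (a) and (b) of Lemma \ref{contact} hold when $a>0$, with $\nu$ corresponding to the two coordinates that run over $I_i$ and $I_i+1$.

Apply that lemma to the sum over $t_1$, holding fixed $t_2,\dots,t_j$ and the other bridges. All the other factors in (\ref{sum}) go into $F$. Next apply it to the sum over $t_2$, holding fixed $t_1$, $X^{p_1}(\{t_1\})$, the remaining times and the remaining bridges, and continue up to $t_j$. Tonelli's theorem justifies the interchanges, since each sum can be restricted to a countable family of times determined by its own bridge. In the layers without a contact, the shift is affine and does not depend on the bridge of that layer, so the Karlin--McGregor formula applies.

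Define $\mathcal G^*$, $\mathcal P^*(\bt)$ and $Q_m^*$ as in Section \ref{sec:formula}, after adding the $s_p$ to the points $r_m$. Let $p^*$ be the joint density of $W$ on $\mathcal G^*\setminus\{0\}$. It is the product of the denominators $p_\delta$ in the Karlin--McGregor formula and in Lemma \ref{wall}. By that lemma and the symmetry of $q_\delta$, (\ref{sum}) equals
\begin{equation}\label{deterministic}
\int_{\mathcal B}\E\Big[g(\bt,a)\,\I\{a>0\}\,\I\{V\in\mathcal P^*(\bt)\}\,\frac{\prod_mQ_m^*(V)}{p^*(V)}\Big]d\bt,
\end{equation}
where $V$ is restricted to $\mathcal G^*$. Here $\bt$ is deterministic inside the expectation. We have discarded the event that $V(u+1)=V(u)$ at a grid point $u$ other than the $t_i$. It is null, because $S$ has nonsingular finite dimensional distributions.

\emph{Step 4: Gaussian regression.} Since $\E W(u)S(t)=\min((u-t)_+,1)$, the process $V$ is the residual of $W$ after regression on $S(t_1),\dots,S(t_j)$. It is therefore independent of $a\sim N(0,K_\bt^{-1})$, and has the law of $W$ given $S(t_1)=\dots=S(t_j)=0$. Its density in the free coordinates is $(2\pi)^{j/2}(\det K_\bt)^{1/2}p^*(w)$. The density of $a$ is $(2\pi)^{-j/2}(\det K_\bt)^{1/2}e^{-a'K_\bt a/2}$. Hence (\ref{deterministic}) is the right side of (\ref{density}) with $\rho(\bt)$ replaced by $\int_{\mathcal P^*(\bt)}\prod_mQ_m^*\,dw$.

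At an added point $s_p$, the vector $(w(s_p+i))_i$ ranges over $\W$ and occurs in just two determinants, of the same order. Andr\'eief's identity states that
\[
\int_\W\det(f_i(x_l))\det(g_i(x_l))\,dx=\det\Big(\int_\R f_ig_l\Big).
\]
Together with $\phi_\delta*\phi_{\eta}=\phi_{\delta+\eta}$ and its derivatives, it merges these two determinants into one. Removing the added points in turn gives $\rho(\bt)$, which proves (\ref{density}).

Finally, $N=0$ exactly when $S\geq0$ on $[0,T]$. The Karlin--McGregor formula alone gives this event probability $\rho(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{law}, $(v_j)$ is the distribution of $N$. Integration in polar coordinates gives
\[
\int_{(0,\infty)^j}a'K_\bt a\,e^{-a'K_\bt a/2}\,da=j\int_{(0,\infty)^j}e^{-a'K_\bt a/2}\,da .
\]
So (\ref{density}) yields $\E[\|\mu\|^2;N=j]=jv_j$, and hence $\E N=\E\|\mu\|^2$. By (\ref{fatou}), $\E N_{J_n}\to\E N$, and $\E(N-N_{J_n})_+\to0$ by dominated convergence. Therefore
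\begin{equation}\label{L1}
P(N_{J_n}\neq N)\leq\E|N_{J_n}-N|\longrightarrow0 .
\end{equation}

The origin is interior to $\conv S_k(J)$ exactly when the open sets $\{\lambda:\lambda'S_k(t)<0\}$, $t\in J$, cover the unit sphere. By compactness and path continuity, these events for $J=J_n$ increase to the event for $J=[0,T]$. Passing to the limit in (\ref{finite}) by means of (\ref{L1}) gives the second formula in (\ref{wendel}). It also shows that the $v_j$ of each parity sum to $1/2$, which gives the first formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Let $J$ be finite. By (\ref{kkt}), $t$ is the only atom of $\mu_J$ exactly when $S(t)<0$ and $S-S(t)K(\cdot-t)\geq0$ on $J$. These two events are independent. Hence
\[
2P(N_J=1)=\sum_{t\in J}P(S\geq0\text{ on }J\mid S(t)=0)=\sqrt{2\pi}\,\E[W(L);S\geq0\text{ on }J].
\]
The second equality is Gaussian integration by parts, using $\E W(L)S(t)=1$. Take $J=J_n$ and use (\ref{L1}) and $\beta_2=2v_1$. This gives the first equality in (\ref{k2}). The second follows by conditioning on $W$ on the grid and applying the Karlin--McGregor formula.

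For $L=3$, let $x,y,z>0$ be the successive increments of $w$, and put $p=\phi(0)$. The determinant is
\begin{multline*}
\phi(x)\phi(y)\phi(z)-p\phi(x)\phi(y+z)-p\phi(x+y)\phi(z)\\
+\phi(x+y)\phi(y)\phi(y+z)+p^2\phi(x+y+z)-\phi(y)^2\phi(x+y+z).
\end{multline*}
Let $A=\int_0^\infty\phi^2(1-\Phi)=\arctan(\sqrt2)/(4\pi^{3/2})$. The integrals of the six terms against $x+y+z$ are $3p/4$, $-p^3-p/4$, $-p^3-p/4$, $4A-p/4$, $p^3$ and $-A$. Thus $\beta_2(1/3)=\sqrt{2\pi}\,(3A-p^3)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
Here $T\leq1$. Put $c=2-T=(3b-1)/b$ and $n=j-1$. Let $\ell_0=t_1$, $\ell_j=T-t_j$, and $\ell_i=t_{i+1}-t_i$ for $1\leq i\leq n$. Write $\ell=\ell_1+\dots+\ell_n$.

We first compute $\rho$. In dimension two, $q_\delta/p_\delta=1-\exp\{-(x_2-x_1)(y_2-y_1)/\delta\}$. So the ratio of $\prod_mQ_m(w)$ to the Brownian density of $w$ is $xy/(\ell_0\ell_1\cdots\ell_j)$, where now $x=w(1)-w(0)$ and $y=w(L)-w(T)$. On $[0,T]$, the process $S/\sqrt2$ has Brownian increments. They are independent of $S(0)+S(T)\sim N(0,2c)$, because the covariance of this variable with $S(t)$ equals $c$ for all $t\in[0,T]$. This gives the joint density of $S(0),S(t_1),\dots,S(t_j),S(T)$, and hence
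\[
\rho(\bt)=\prod_{i=1}^n\frac{\phi_{2\ell_i}(0)}{\ell_i}\int_0^\infty\!\!\int_0^\infty2\phi_{2c}(x+y)\,f_x(\ell_0)f_y(\ell_j)\,dx\,dy,\qquad f_x(s)=\frac xs\,\phi_{2s}(x).
\]
The first passage density $f_x$ has Laplace transform $e^{-x\sqrt q}$, so $f_x*f_y=f_{x+y}$. Integrating over $t_1$ with $\ell_1,\dots,\ell_n$ fixed therefore turns the double integral into
\[
\frac{2}{T-\ell}\int_0^\infty s^2\phi_{2c}(s)\phi_{2(T-\ell)}(s)\,ds=\frac{c}{\sqrt\pi\,(2-\ell)^{3/2}}.
\]
For $j=1$ we have $\ell=0$, and (\ref{vj}) gives $v_1=c/4$, as claimed.

Let $n\geq1$. Substitute $\alpha=\frac12\sum_ia_i$ and $x_i=a_1+\dots+a_i-\alpha$ for $1\leq i\leq n$. The domain becomes $-\alpha<x_1<\dots<x_n<\alpha$, and $da=2\,d\alpha\,dx$. Since $K(t_i-t_l)=1-|t_i-t_l|$,
\[
\tfrac12a'K_\bt a=(2-\ell)\alpha^2+\sum_{i=1}^n\ell_ix_i^2,\qquad\det K_\bt=\frac{2-\ell}{2}\prod_{i=1}^n2\ell_i .
\]
The resulting integrand is symmetric in the pairs $(\ell_i,x_i)$, so we may drop the ordering of the $x_i$ and divide by $n!$. Put $g(u)=(\pi u)^{-1/2}\int_{-1}^1e^{-us^2}ds$. After integration over $x_i$, the $i$th pair contributes $\alpha^2g(\alpha^2\ell_i)$. With $g^{*n}$ the $n$-fold convolution on $(0,\infty)$, we obtain
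\[
v_{n+1}=\frac{c}{\sqrt\pi\,n!}\int_0^T\frac{d\ell}{\sqrt{2-\ell}}\int_0^\infty e^{-(2-\ell)\alpha^2}\alpha^2g^{*n}(\alpha^2\ell)\,d\alpha .
\]
Substitute $u=\alpha^2\ell$ and $p=(2-\ell)/\ell$. Then
\begin{align*}
v_{n+1}&=\frac{c}{4\sqrt\pi\,n!}\int_0^\infty g^{*n}(u)\int_{c/T}^\infty\sqrt{u/p}\;e^{-up}\,dp\,du\\
&=\frac{c}{2\pi\,n!}\int_0^{\pi/2}\!\!\int_0^\infty g^{*n}(u)\exp\Big(-\frac{cu}{T\sin^2\varphi}\Big)du\,d\varphi .
\end{align*}
The last step uses $\int_x^\infty e^{-s^2}ds=\pi^{-1/2}\int_0^{\pi/2}e^{-x^2/\sin^2\varphi}d\varphi$ for $x>0$, which expresses the Gaussian measure of a half-plane in polar coordinates. The Laplace transform of $g$ is $\int_{-1}^1(q+s^2)^{-1/2}ds=2\arsinh(q^{-1/2})$. Since $T/c=(1-b)/(3b-1)$, the inner integral is $y_b(\varphi)^n$. This proves the first formula in (\ref{closedform}). The second follows from (\ref{wendel}), as does $\beta_2=c/2$.

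As $k\to\infty$, $\Psi_k(y)=(y^k/k!)\{1+O(k^{-2})\}$ uniformly on $[0,\vartheta]$. The function $y_b$ is strictly increasing on $[0,\pi/2]$, and $y_b(\pi/2-s)=\vartheta-\sqrt{2T}\,s^2/2+O(s^4)$. Laplace's method gives (\ref{laplace}).
\end{proof}

\subsection{Proofs of the asymptotic results}
\begin{proof}[Proof of Theorem \ref{largek}]
Let $H$ be the convex hull of the bridge $W_k(r)-rW_k(1)$, $0\leq r\leq1$. On the event in (\ref{def}), $-bW_k(1)$ lies in the difference body $H-H$. This vector is independent of $H$, and its density is at most $(2\pi)^{-k/2}b^{-k}$. Rogers and Shephard (1957) proved that $\vol(H-H)\leq\binom{2k}k\vol(H)$ for every convex body $H\subset\R^k$. By Kabluchko and Zaporozhets (2016, Section 1.5), with $\kappa_k$ the volume of the unit ball in $\R^k$,
\[
\E\vol(H)=\frac{\kappa_k\kappa_{k+1}}{2(2\pi)^{k/2}}=\frac{(2\pi)^{k/2}}{(k+1)!}.
\]
The upper bound follows.

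For the lower bound, let $m=\lfloor L/2\rfloor$. Then $m\geq1$ and $L/4\leq m\leq k/2$. The intervals $[2i,2i+1]$, $0\leq i<m$, lie in $[0,T]$. The restrictions of $S$ to them are independent, and $K$ vanishes between points of different intervals. So for a finite subset $J$ of their union, (\ref{energy}) splits into $m$ independent problems, whose numbers of atoms add up to $N_J$. By (\ref{finite}), $1-\beta_k(b)\geq2P(N_J=k+1)$. Let $J$ become dense and apply (\ref{L1}) to each interval. This gives
\[
1-\beta_k(b)\geq\sum_{j_1+\dots+j_m=k+1}\ \prod_{i=1}^mv_{j_i}(1/2).
\]
By Section \ref{sec:num}, $v_0(1/2)>1/12$, and the average of $y_{1/2}$ over $[0,\pi/2]$ is $4\mathsf G/\pi>1$. Jensen's inequality in (\ref{closedform}) gives $v_j(1/2)\geq1/\{4(j-1)!\}$ for $j\geq1$. Thus $v_j(1/2)\geq1/(12\,j!)$ for all $j\geq0$. By the multinomial theorem,
\[
1-\beta_k(b)\geq\frac{12^{-m}m^{k+1}}{(k+1)!}\geq\frac{\{L/(4\sqrt{12})\}^k}{(k+1)!}\geq\frac{(L/14)^k}{(k+1)!}.\qedhere
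\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{smallb}]
We use a transfer operator, a standard tool for persistence probabilities [see Aurzada et al.\ (2021)]. Write $L=n+\xi$ with $n\geq1$ an integer and $0<\xi\leq1$. The paths $\omega_i(s)=W(i+s)-W(i)$, $0\leq s\leq1$, are independent, and
\[
S(i-1+s)=\omega_{i-1}(1)-\omega_{i-1}(s)+\omega_i(s).
\]
Call $[i-1,i]$ good if $S\geq0$ on it, and bad otherwise.

Since $K\geq0$ and $K$ vanishes outside $(-1,1)$, the conditions (\ref{kkt}) have two consequences. First, suppose that the interiors of some good intervals are removed from $[0,T]$. The sum of the minimizers for the remaining pieces satisfies (\ref{kkt}) on $[0,T]$, so $N$ is the sum of their numbers of atoms. Second, a bad interval contains a point at distance less than one from an atom. Each atom is that close to at most three intervals $[i-1,i]$. So a piece containing $m$ bad intervals has at least $m/3$ atoms.

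Let $B_m$ be the event that $[0,1],\dots,[m-1,m]$ are all bad, with $B_0$ the sure event. On $L^2$ of Wiener measure, define
\begin{align*}
\mathcal Tf(\omega)&=\E[f(\omega_1);\ [0,1]\text{ is good}\mid\omega_0=\omega],\\
\mathcal U_j(z)f(\omega)&=\sum_{m\geq1}z^m\,\E[f(\omega_m);\ B_m,\ N_{[0,m]}=j\mid\omega_0=\omega],\\
h_j(z)(\omega)&=\sum_{m\geq0}z^{m+1}P(B_m,\ N_{[0,m+\xi]}=j\mid\omega_0=\omega).
\end{align*}
By the second consequence, $\mathcal U_0=0$, and $\mathcal U_j$ and $h_j$ are polynomials of degree at most $3j+1$. Their coefficients have norm at most one. Put $\mathcal R(z)=\sum_{m\geq0}z^m\mathcal T^m$. Cut $[0,T]$ after each good interval among $[0,1],\dots,[n-2,n-1]$. The first consequence and the independence of the $\omega_i$ give, for $|z|<1$,
\begin{equation}\label{gf}
\sum_{n\geq1}z^nP(N_{[0,n-1+\xi]}=j)=\sum\big\langle1,\ \mathcal R\,(\mathcal U_{j_1}z\mathcal T\mathcal R)\cdots(\mathcal U_{j_l}z\mathcal T\mathcal R)\,h_{j_0}\big\rangle .
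\end{equation}
The sum on the right is finite. It runs over $l\geq0$, $j_0\geq0$ and $j_1,\dots,j_l\geq1$ with $j_0+\dots+j_l=j$.

The kernel of $\mathcal T$ is an indicator, so $\mathcal T$ is Hilbert--Schmidt. The kernel vanishes almost everywhere outside $\Omega_+\times\Omega_+$, where $\Omega_+=\{\omega:\omega(1)>0\}$. The kernel of $\mathcal T^2$ is strictly positive on $\Omega_+\times\Omega_+$. Indeed, given $\omega_0,\omega_2\in\Omega_+$, the choice $\omega_1(s)=Cs$ makes $S$ strictly positive on $[0,2]$ for large $C$. So does every $\omega_1$ in a uniform neighborhood of this path, and the neighborhood has positive Wiener measure.

We apply Jentzsch's theorem [Schaefer (1974), Sections V.5--V.6] to $\mathcal T^2$ on $L^2(\Omega_+)$. It states that a compact integral operator with a strictly positive kernel has a positive, algebraically simple eigenvalue with strictly positive right and left eigenfunctions, and that the rest of its spectrum lies in a smaller disc. Call this eigenvalue $\kappa^2$ and the eigenfunctions $\psi,\psi^*$, with $\langle\psi^*,\psi\rangle=1$. Since $\mathcal T$ is positive and commutes with $\mathcal T^2$, we have $\mathcal T\psi=\kappa\psi$. It follows that
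\[
\mathcal R(z)-(1-\kappa z)^{-1}\psi\,\langle\psi^*,\cdot\rangle
\]
extends analytically to a disc of radius greater than $1/\kappa$.

In that disc, the only possible singularity of (\ref{gf}) is a pole at $1/\kappa$ of order at most $j+1$. Only the term with $l=j$ has $j+1$ factors $\mathcal R$. So the coefficient of $(1-\kappa z)^{-j-1}$ is $C_\xi\gamma_0^j$, where
\[
\gamma_0=\langle\psi^*,\mathcal U_1(1/\kappa)\psi\rangle\geq0,\qquad C_\xi=\langle1,\psi\rangle\langle\psi^*,h_0(1/\kappa)\rangle .
\]
As $h_0(1/\kappa)\geq\kappa^{-1}\mathcal T1$, we have $C_\xi\geq\langle1,\psi\rangle\langle\psi^*,1\rangle>0$. The parameter $\xi$ enters only through the uniformly bounded coefficients of the $h_j$. Subtracting the principal part and applying Cauchy's estimate therefore gives, for fixed $j$ and uniformly in $\xi$,
\begin{equation}\label{vjasym}
v_j=\kappa^n\Big\{C_\xi\frac{(\gamma_0n)^j}{j!}+O(n^{j-1})\Big\}.
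\end{equation}

By (\ref{k2}), $v_1/v_0=\sqrt{\pi/2}\,\E[W(L)\mid S\geq0\text{ on }[0,T]]$. So the limit defining $\gamma$ exists and equals $\gamma_0$. If it were zero, (\ref{vjasym}) would make $v_1/v_0$ bounded. But for integer $L$, $W(L)$ is the sum of the independent standard normal variables $S(0),\dots,S(L-1)$, which are nonnegative on the conditioning event. For every $C>0$,
\[
P(S\geq0\text{ on }[0,T],\ W(L)\leq C)\leq C^L/L!=o(v_0).
\]
So the conditional mean tends to infinity, and hence $\gamma>0$. Finally, (\ref{wendel}) and (\ref{vjasym}) give $\beta_k/\beta_1=(\gamma n)^{k-1}/(k-1)!+O(n^{k-2})$. Since $|n-1/b|\leq1$, the theorem follows.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.

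Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5, 875--896.

Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 1411--1441.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28, 821--824.

G\"otze, F., Kabluchko, Z. and Zaporozhets, D. (2019). Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.

Groeneboom, P. (1983). The concave majorant of Brownian motion. \emph{Ann. Probab.} 11, 1016--1027.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21, 500--510.

Kabluchko, Z. (2026). Ornstein--Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.

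Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.} 27, 880--918.

Kabluchko, Z. and Zaporozhets, D. (2016). Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls. \emph{Trans. Amer. Math. Soc.} 368, 8873--8899.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.

Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

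Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. \emph{Arch. Math.} 8, 220--233.

Schaefer, H. H. (1974). \emph{Banach Lattices and Positive Operators}. Springer.

Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer.

Shepp, L. A. (1971). First passage time for a particular Gaussian process. \emph{Ann. Math. Statist.} 42, 946--951.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.

Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

Zhang, X. and Shao, X. (2014). Fixed-$b$ asymptotics for blockwise empirical likelihood. \emph{Statist. Sinica} 24, 1179--1194.

Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. Ser. B} 78, 395--421. arXiv:1401.5002.

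\endgroup
\end{document}
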